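# ON THE DOUBLY LOGARITHMIC EVALUATION COST OF NONSMOOTHNESS IN COMPOSITE MINIMIZATION, WITH APPLICATIONS TO EXACT PENALTY METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known $\mathcal O(\epsilon^{-2})$ evaluation bound for minimizing $f+h\circ c$ refers to a criticality measure that can be small where every subgradient is large. We ask how many evaluations are needed to come within a prescribed distance $\delta$ of a point whose slope really is at most $\epsilon$. Suppose that $f$ and $c$ have Lipschitz first derivatives, $h$ is Lipschitz, and the objective is bounded below. We give a trust-region method, with exactly solved subproblems, that needs $\mathcal O(\epsilon^{-2})+\log_2\log_2(1/\delta)$ evaluations. Its iterates converge R-quadratically to such a point without any rank, sharpness, or error-bound assumption. For every nondifferentiable convex Lipschitz $h$, and for small $\epsilon$ and $\delta/\epsilon$, we prove a lower bound of the same form for randomized algorithms in high-dimensional Euclidean space. Both results extend to derivatives of any order. For nonlinear programs whose objective is bounded below and has a bounded gradient, an exact penalty variant needs no constraint qualification to converge R-quadratically, either to an exactly feasible approximate KKT point or to an infeasible approximate stationary point of the constraint violation.

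**Key words.** composite optimization, nonlinear programming, evaluation complexity, quadratic convergence, Ekeland's principle, exact penalty methods, lower bounds

**AMS subject classifications.** 90C30, 90C26, 90C60, 65K05, 49J52

## 1. Introduction.

This paper concerns the minimization over $\mathbb R^n$ of

$$\Phi_h(x):=f(x)+h(c(x)). \tag{1.1}$$

The smooth, possibly nonconvex, functions $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are available only through evaluations, while $h$ is a known Lipschitz function. We write $g$ for the gradient of $f$ and $J$ for the Jacobian of $c$. For convex $h$ and Lipschitz $g$ and $J$, Cartis, Gould, and Toint [6] proved that $\mathcal O(\epsilon^{-2})$ evaluations bring the measure

$$\Psi(x):=\max_{\|s\|\le1}\left\{h(c(x))-h(c(x)+J(x)s)-g(x)^Ts\right\}$$

below $\epsilon$. In this sense, the nonsmooth term costs nothing.

When $h=0$, $\Psi$ is the norm of the gradient. In general, the role of that norm is played by the *slope*

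$$|\nabla\Phi_h|(x):=\limsup_{s\to0}\frac{\max\{\Phi_h(x)-\Phi_h(x+s),0\}}{\|s\|},$$

which for convex $h$ is the least norm of a subgradient. We call $x$ *$\epsilon$-stationary* if its slope is at most $\epsilon$. A small value of $\Psi$ does not ensure this: for $\Phi_h(x)=|x|$, we have $\Psi(x)=\min\{|x|,1\}$, but the slope is one at every $x\ne0$. The $\epsilon$-stationary points often lie on the kinks of $\Phi_h$, which an algorithm can locate only approximately. We therefore ask how many evaluations it takes to find $x$ such that

$$\|x-x_*\|\le\delta\quad\text{for some }x_*\text{ with }|\nabla\Phi_h|(x_*)\le\epsilon, \tag{1.2}$$

when $\delta$ is chosen independently of $\epsilon$.

Condition (1.2) is known as near-approximate stationarity [17]. Drusvyatskiy, Ioffe, and Lewis [8] and Drusvyatskiy and Paquette [10] show that quadratic regularization, also called the prox-linear method, achieves it in $\mathcal O(\epsilon^{-2})$ evaluations when $\delta$ is of order $\epsilon$. For separate tolerances, this gives $\mathcal O(\epsilon^{-2}+\delta^{-2})$. If $h$ is convex and the norm is Euclidean, one can take $x_*$ to be a proximal point. This point minimizes a strongly convex composite function, on which the prox-linear method converges linearly [9]. The resulting bound, $\mathcal O(\epsilon^{-2}+\log(1/\delta))$, is the best we can extract from the literature. Quadratic convergence of Gauss–Newton-type methods is classical, but it relies on sharp minima [3], nondegenerate Jacobians [15], or an error bound [18].

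We show that no such assumption is needed for (1.2). If $g$, $J$, and $h$ are Lipschitz and $\Phi_h$ is bounded below, then

$$\mathcal O(\epsilon^{-2})+\log_2\log_2(1/\delta) \tag{1.3}$$

evaluations suffice. The method uses neither $\delta$ nor any Lipschitz constant. Its subproblems must be solved globally; they are convex when $h$ is, although (1.3) does not require convexity of $h$. For every nondifferentiable convex $h$, and for small $\epsilon$ and $\delta/\epsilon$, we prove a matching lower bound in high-dimensional Euclidean space. The two terms add in that bound too, and the second again has coefficient one. With Lipschitz derivatives of order $p$, the two terms become $\epsilon^{-(p+1)/p}$, the order familiar from smooth minimization [5, 7], and $\log_{p+1}\log_2(1/\delta)$.

Our method regularizes the model by $\lambda\|s\|$ instead of a multiple of $\|s\|^2$. This is the perturbation in Ekeland's principle [11], which is used in [8] to prove that $x_*$ exists. Attouch and Soubeyran [1] study iterations that minimize the objective itself plus such a term over a ball. Our main observation is that raising $\lambda$ by $\gamma$ between two steps makes the second step of order $1/\gamma$ times the square of the first. The increments must be summable, so the factors $1/\gamma$ grow. As in Moser's iteration [14], the squaring absorbs this growth.

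Separate tolerances are especially natural for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)\in\mathcal C, \tag{1.4}$$

where $\mathcal C$ is nonempty, closed, and convex, and for its exact penalty function

$$\Phi(x,\rho):=f(x)+\rho v(x),\qquad v(x):=\operatorname{dist}(c(x),\mathcal C). \tag{1.5}$$

Here $\delta$ governs feasibility and complementarity. For equality constraints, the bounds of [6] are $\mathcal O(\epsilon^{-2})$ if the penalty parameters stay bounded and $\mathcal O(\epsilon^{-5})$ otherwise, with the feasibility tolerance tied to $\epsilon$. An $\mathcal O(\epsilon^{-4})$ bound is given in [12]. A separate feasibility tolerance usually enters through a negative power; see [2, 7] and, for a recent analysis of quadratic penalties, [13]. Newton restoration avoids this when the Jacobian has full rank.

Assuming that $f$ is bounded below and $g$ is bounded, but no constraint qualification, we obtain R-quadratic convergence to a point $x_*$ of one of two kinds. Either

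$$c(x_*)\in\mathcal C\quad\text{and}\quad\|g(x_*)+J(x_*)^Ty_*\|_*\le\epsilon\ \text{ for some }y_*\in N_{\mathcal C}(c(x_*)), \tag{1.6}$$

where $N_{\mathcal C}$ is the normal cone and $\|\cdot\|_*$ the dual norm, or

$$v(x_*)>0\quad\text{and}\quad|\nabla v|(x_*)\le\sigma \tag{1.7}$$

for a given tolerance $\sigma$. Feasibility and complementarity are exact in (1.6). Coming within $\delta$ of $x_*$ takes $\mathcal O((\sigma\epsilon)^{-2})+\log_2\log_2(1/\delta)$ evaluations. This is sharp in high dimension, for small tolerances, when infeasible starting points are allowed.

Section 2.1 presents and analyzes the method for (1.1), and section 2.2 proves the lower bound. Sections 3.1 and 3.2 do the same for (1.4). Section 4 discusses the scope of the results.

## 2. Evaluation complexity of near-approximate stationarity for composite functions.

Fix an integer $p\ge1$; the setting of [6] is $p=1$. A *problem evaluation* returns $f$, $c$, and their derivatives up to order $p$ at one point. The norms on $\mathbb R^n$ and $\mathbb R^m$ are arbitrary, except in the lower bounds. We use three assumptions.

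**AF.1** $f$ and $c$ are $p$ times continuously differentiable on $\mathbb R^n$.

**AF.2** Their $p$th derivatives are globally Lipschitz in the induced norms, with constants $L_f\ge1$ and $L_c$.

**AH.1** $h$ is globally Lipschitz with constant $L_h$.

Let $T_f(x,s)$ and $T_c(x,s)$ be the Taylor polynomials of degree $p$ of $f$ and $c$ at $x$, and set

$$l(x,s):=T_f(x,s)+h(T_c(x,s)). \tag{2.1}$$

Taylor's theorem, with the factorials discarded, gives

$$|\Phi_h(x+s)-l(x,s)|\le L\|s\|^{p+1},\qquad L:=L_f+L_hL_c. \tag{2.2}$$

If $h$ is convex, the directional derivative of $\Phi_h$ at $x$ along $s$ is the maximum of $(g(x)+J(x)^Ty)^Ts$ over $y\in\partial h(c(x))$. The minimax theorem then yields the standard formula

$$|\nabla\Phi_h|(x)=\min\left\{\|g(x)+J(x)^Ty\|_*:\ y\in\partial h(c(x))\right\}. \tag{2.3}$$

The usual regularization can approach the $\epsilon$-stationary points slowly. Take $p=1$, $x=(u,\tau)$, $h=|\cdot|$, $c=\tau-u^2$, and $f=u^4/4$ near the origin. For $\epsilon<1$, the nearby $\epsilon$-stationary points lie on the parabola $c=0$. Start on this parabola with small $u>0$, and repeatedly minimize $l(x,s)+2\|s\|_2^2$. Each step satisfies the linearization of $c=0$, its first component is $s_u=(2uc-u^3/4)/(1+4u^2)$, and the next value of $c$ is $-s_u^2$. By induction, $s_u=-\frac14u^3(1+\mathcal O(u^2))$. Hence $u_k$ is of order $k^{-1/2}$ and $|c(x_k)|$ is of order $k^{-3}$. After leaving the parabola, the iterates need on the order of $\delta^{-1/3}$ steps to return within $\delta$ of it.

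### 2.1. A trust-region method with unsquared regularization.

At the iterate $x_k$, we compute a global minimizer $s_k$ of

$$\min_{s\in\mathbb R^n}\ l(x_k,s)+\lambda_k\|s\|\quad\text{subject to}\quad\|s\|\le\Delta_k. \tag{2.4}$$

This requires no further problem evaluations. For $p=1$ and convex $h$, the subproblem is convex. It is a linear program if, in addition, $h$ and the norm are polyhedral.

The algorithm maintains a reference radius $D_k$ and the number $j_k$ of consecutive short steps just taken. Each short step divides the radius by four and halves the gap between $\lambda_k$ and $\epsilon$.

> **Algorithm 2.1: A trust-region algorithm with increasing weights.**
>
> **Step 0: Initialization.** Choose $x_0$, $D_0>0$, and $\epsilon\in(0,1]$. Set $j_0=0$ and $k=0$.
>
> **Step 1: Step calculation.** Set
> $$\Delta_k=4^{-j_k}D_k,\qquad\gamma_k=2^{-j_k-1}\epsilon,\qquad\lambda_k=\epsilon-\gamma_k.$$
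> Compute a global minimizer $s_k$ of (2.4), and let $t_k=\|s_k\|$.
>
> **Step 2: Acceptance test.** If $\Phi_h(x_k+s_k)\le\Phi_h(x_k)-\frac14\epsilon t_k$, accept the step and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.
>
> **Step 3: Parameter update.** Set
> $$(D_{k+1},j_{k+1})=\begin{cases}(D_k,\ j_k+1)&\text{if }s_k\text{ is accepted and }t_k\le\frac12\Delta_k,&[k\text{ short}]\\ (2D_k,\ 0)&\text{if }s_k\text{ is accepted, }t_k>\frac12\Delta_k,\text{ and }j_k=0,&[k\text{ long}]\\ (\frac12D_k,\ 0)&\text{otherwise.}&[k\text{ a restart}]\end{cases}$$
> Replace $k$ by $k+1$ and go to Step 1.

We analyze the infinite sequence of iterates and give a stopping test afterwards. Define

$$\Lambda:=2^{p+2}L\qquad\text{and}\qquad R:=\left(\frac{\epsilon}{8\Lambda}\right)^{1/p}\le\frac12 .$$

LEMMA 2.1. *Let AF.1, AF.2, and AH.1 hold. If $\Delta_k\le R$, then $s_k$ is accepted.*

*Proof.* Comparing $s_k$ with $s=0$ in (2.4) and using (2.2), we obtain, for every $k$,

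$$\Phi_h(x_k+s_k)\le\Phi_h(x_k)-\lambda_kt_k+Lt_k^{p+1}. \tag{2.5}$$

The claim follows because $\lambda_k\ge\epsilon/2$ and $LR^p\le\epsilon/4$. □

The next estimate takes the place of a regularity assumption.

LEMMA 2.2. *Let AF.1, AF.2, and AH.1 hold. If iteration $k$ is short, then*

$$\gamma_kt_{k+1}\le2\Lambda\max\{t_k,t_{k+1}\}^{p+1}. \tag{2.6}$$

*Proof.* Let $\|x-x_k\|\le\Delta_k$. Since $s_k$ solves (2.4) and $x_{k+1}=x_k+s_k$,

$$l(x_k,x-x_k)\ge l(x_k,s_k)+\lambda_k(t_k-\|x-x_k\|)\ge l(x_k,s_k)-\lambda_k\|x-x_{k+1}\|.$$

Applying (2.2) on both sides gives

$$\Phi_h(x)\ge\Phi_h(x_{k+1})-\lambda_k\|x-x_{k+1}\|-Lt_k^{p+1}-L\|x-x_k\|^{p+1}. \tag{2.7}$$

We may take $x=x_{k+1}+s_{k+1}$, because $t_k+t_{k+1}\le\frac34\Delta_k$. At this point, (2.5) for iteration $k+1$ bounds $\Phi_h(x)$ from above. The two bounds together imply

$$(\lambda_{k+1}-\lambda_k)t_{k+1}\le L\left[t_k^{p+1}+t_{k+1}^{p+1}+(t_k+t_{k+1})^{p+1}\right].$$

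Now use $\lambda_{k+1}-\lambda_k=\gamma_k/2$ and $(2+2^{p+1})L\le\Lambda$. □

We call iteration $k$ *terminal* if it is short and

$$4\Lambda\Delta_k^p\le\gamma_k. \tag{2.8}$$

This notion is used only in the analysis. Since $\gamma_k\le\epsilon/2$, (2.8) implies $\Delta_k\le R$.

LEMMA 2.3. *Let AF.1, AF.2, and AH.1 hold, and let iteration $K$ be terminal. Then all later iterations are terminal, the iterates converge to a point $x_*$, and*

$$t_k\le R\,2^{-(p+1)^{k-K}}\quad\text{and}\quad\|x_k-x_*\|\le\tfrac43t_k\qquad\text{for all }k\ge K. \tag{2.9}$$

*Proof.* Let $k$ be terminal, and set $\omega_k:=4\Lambda t_k^p/\gamma_k$. Since $t_k\le\Delta_k/2$, we have $\omega_k\le2^{-p}$. If $t_{k+1}>t_k$, then (2.6) and (2.8) give

$$\gamma_k\le2\Lambda t_{k+1}^p\le2\Lambda\Delta_k^p\le\gamma_k/2,$$

which is impossible. So the maximum in (2.6) is $t_k$, and

$$t_{k+1}\le\tfrac12\omega_kt_k\le\tfrac14t_k\le\tfrac12\Delta_{k+1}. \tag{2.10}$$

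Lemma 2.1 shows that $s_{k+1}$ is accepted, so iteration $k+1$ is short. It is terminal because $4\Lambda\Delta_{k+1}^p\le\gamma_k/4\le\gamma_{k+1}$.

By induction, (2.10) holds for all $k\ge K$. Summing a geometric series gives convergence and the second bound in (2.9). Moreover, (2.10) and $\gamma_{k+1}=\gamma_k/2$ yield

$$\omega_{k+1}\le2\omega_k(\omega_k/2)^p\le\omega_k^{p+1}.$$

Hence $\omega_k\le2^{-p(p+1)^{k-K}}$. The first bound follows from $t_k^p=\omega_k\gamma_k/(4\Lambda)\le\omega_kR^p$. □

The slopes at the iterates need not be small. To bound the slope at the limit, we use (2.7) at every scale.

LEMMA 2.4. *Under the conditions of Lemma 2.3, $|\nabla\Phi_h|(x_*)\le\epsilon$.*

*Proof.* Let $0<\|x-x_*\|\le\Delta_K/4$. Since $\Delta_k=4^{K-k}\Delta_K$ for $k\ge K$, there is $k\ge K$ with

$$\tfrac1{16}\Delta_k<\|x-x_*\|\le\tfrac14\Delta_k.$$

By (2.9) and (2.10),

$$\|x-x_k\|\le\tfrac14\Delta_k+\tfrac23\Delta_k<\Delta_k,\qquad\|x-x_{k+1}\|\le\|x-x_*\|+t_k.$$

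The objective values are nonincreasing, so $\Phi_h(x_{k+1})\ge\Phi_h(x_*)$. Therefore (2.7) gives

$$\frac{\Phi_h(x_*)-\Phi_h(x)}{\|x-x_*\|}\le\epsilon+16\epsilon\frac{t_k}{\Delta_k}+32L\Delta_k^p.$$

As $x\to x_*$, we have $k\to\infty$, and the last two terms tend to zero by (2.9). □

We still have to bound the index of the first terminal iteration. A run of short steps may end in a restart, but only if its length is small compared with $D_k/R$.

LEMMA 2.5. *Let AF.1, AF.2, and AH.1 hold, and suppose that the accepted steps have total length at most $S$. Then there is a terminal iteration $K$ with*

$$K\le\frac{4D_0+12S}{R}+\frac{2S}{D_0}. \tag{2.11}$$

*Proof.* Suppose that none of the iterations $0,\dots,N-1$ is terminal; all sums below are over these iterations. If $k<N$ is short, the failure of (2.8) means that $D_k^p>4^{pj_k}2^{-j_k}R^p$. Hence

$$j_k+1\le2^{j_k}<D_k/R. \tag{2.12}$$

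Split the iterations into blocks, ending a block after each long iteration and after each restart. The reference radius is constant within a block. A long iteration forms a block by itself.

A block that ends with a restart $k$ has $j_k+1$ iterations. If $j_k=0$, then $s_k$ was rejected, and $D_k>R$ by Lemma 2.1. If $j_k\ge1$, then (2.12) for iteration $k-1$ gives $1\le j_k<D_k/R$. In both cases $D_k>R$, and the block has at most $2D_k/R$ iterations. Any final incomplete block consists of short iterations, and by (2.12) there are at most $D_N/R$ of them.

The reference radius decreases only at restarts, so $D_k\ge\min\{D_0,R/2\}$ for $k\le N$. Long iterations satisfy $D_k<2t_k$, so $\sum_{\rm long}D_k\le2S$. Their number is therefore at most $2S/D_0+4S/R$.

Finally, summing $D_{k+1}-D_k$ gives

$$D_N+\tfrac12\sum_{\rm restart}D_k=D_0+\sum_{\rm long}D_k\le D_0+2S.$$

Thus at most $4(D_0+2S)/R$ iterations are not long. Adding the two counts bounds $N$ by the right-hand side of (2.11). □

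These lemmas combine into our upper bound.

THEOREM 2.6. *Let AF.1, AF.2, and AH.1 hold, and let $\Gamma:=\Phi_h(x_0)-\inf\Phi_h$ be finite. Then the iterates of Algorithm 2.1 converge to an $\epsilon$-stationary point $x_*$. For every $\delta\in(0,\frac12]$, we have $\|x_k-x_*\|\le\delta$ whenever*

$$k\ge\kappa\,\epsilon^{-(p+1)/p}+\log_{p+1}\log_2(1/\delta), \tag{2.13}$$

*where*

$$\kappa:=256L^{1/p}(D_0+12\Gamma)+8\Gamma/D_0. \tag{2.14}$$

*Computing $x_k$ takes at most $k+1$ problem evaluations.*

*Proof.* The acceptance test allows us to take $S=4\Gamma/\epsilon$ in Lemma 2.5. Since $1/R\le64(L/\epsilon)^{1/p}$ and $\epsilon\le1$, we obtain $K\le\kappa\epsilon^{-(p+1)/p}$. Lemma 2.3 and $R\le\frac12$ give $\|x_k-x_*\|\le2^{-(p+1)^{k-K}}$, which is at most $\delta$ under (2.13). Lemma 2.4 gives $\epsilon$-stationarity. The problem is evaluated only at $x_0$ and at the trial points. □

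For convex $h$, the subproblem also supplies a stopping test that involves no unknown constants.

COROLLARY 2.7. *Under the conditions of Theorem 2.6, let $h$ be convex, let $K$ be the first terminal iteration, and set $z_k:=T_c(x_k,s_k)$. For each $k\ge K$, there is $y_k\in\partial h(z_k)$ such that*

$$\|g(x_{k+1})+J(x_{k+1})^Ty_k\|_*\le\epsilon\quad\text{and}\quad\|c(x_{k+1})-z_k\|\le L_c\,2^{-(p+1)^{k+1-K}}. \tag{2.15}$$

*Proof.* The step $s_k$ is interior to the trust region, so the slope of $l(x_k,\cdot)$ at $s_k$ is at most $\lambda_k$. Formula (2.3), applied to this composite function, provides $y_k\in\partial h(z_k)$ with

$$\|\nabla_sT_f(x_k,s_k)+\nabla_sT_c(x_k,s_k)^Ty_k\|_*\le\lambda_k.$$

Since $\|y_k\|_*\le L_h$, replacing the model derivatives by $g(x_{k+1})$ and $J(x_{k+1})$ adds at most $Lt_k^p\le\gamma_k$. This proves the first inequality. The second follows from $\|c(x_{k+1})-z_k\|\le L_ct_k^{p+1}$ and (2.9). □

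For comparison, the single-loop method of [19] reduces residuals of the form (2.15) to $\epsilon$ and $\delta$ in $\mathcal O(\epsilon^{-2}\delta^{-1})$ iterations, although with cheaper subproblems.

### 2.2. A matching lower bound.

In this subsection, all norms are Euclidean. An *algorithm* is any possibly randomized rule that selects each point using the problem evaluations at the earlier points. Its output counts as one of these points.

We use the following construction of Carmon, Duchi, Hinder, and Sidford, shifted by a deterministic constant.

LEMMA 2.8 (see [5, Lemmas 5 and 6]). *There are constants $\ell_1,\ell_2,\dots$ with the following property. For every integer $T\ge1$, there are a dimension $n_T$ and a random function $F\in C^\infty(\mathbb R^{n_T})$ such that $F\ge0$, $F(0)=12T$, and the $q$th derivative of $F$ is $\ell_q$-Lipschitz for every $q\ge1$. For any algorithm that evaluates $F$ and all its derivatives, with probability at least $7/8$ its first $T$ points all satisfy $\|\nabla F\|>\frac12$.*

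Doubly logarithmic lower bounds are known for scalar root finding; see Novak, Ritter, and Woźniakowski [16] for the average case. To make the two costs add, we construct an equation that reveals nothing about its root until a point with a small gradient of $F$ has been found.

LEMMA 2.9. *There are constants $\bar r\in(0,1)$ and $\kappa_p\ge2$, depending only on $p$, with the following property. For each $r\in(0,\bar r]$, there are random functions $F_r(u)$ and $\psi(u,\tau)$ of a vector $u$ and a scalar $\tau$, with $\kappa_p$-Lipschitz $p$th derivatives, such that*

$$F_r\ge0,\quad F_r(0)\le12,\quad|\psi(0,0)|\le1,\quad\|\nabla_u\psi\|\le\tfrac12,\quad\partial_\tau\psi\ge\tfrac12. \tag{2.16}$$

*Moreover, let $0<\delta\le r/\kappa_p$, and consider any algorithm that evaluates $F_r$ and $\psi$. With probability at least $3/4$, all its points of index at most $\frac12r^{-(p+1)}+\log_{p+1}\log_2(1/\delta)$ are at distance more than $\delta$ from*

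$$Z:=\left\{(u,\tau):\ \|\nabla F_r(u)\|\le\tfrac14r^p,\ \psi(u,\tau)=0\right\}.$$

*Proof.* We take $\bar r\le\frac18$ and reduce it as needed. Fix a $C^\infty$ function $b:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Let $\beta$ bound $|b^{(q)}|$ for $0\le q\le p+1$.

*The hidden root.* Set $r_0=r$ and $r_{i+1}=2^{-i-4}r_i^{p+1}$. Let $\xi_0,\xi_1,\dots$ be independent, with $\xi_i$ uniform on $[-r_i^{p+1},r_i^{p+1}]$. Define

$$a_i:=\sum_{j<i}\xi_j,\qquad I_i:=[a_i-r_i,a_i+r_i],\qquad w_i(\tau):=\sum_{j<i}\xi_j\,b\!\left(\frac{\tau-a_j}{r_j}\right).$$

Since $|\xi_i|+r_{i+1}\le r_i/4$, the interval $I_{i+1}$ lies in the middle half of $I_i$.

The $q$th derivative of the $j$th summand of $w_i$ is bounded by $\beta r_j^{p+1-q}$. For $q\le p$, these bounds are summable. For $q=p+1$, at most one summand has a nonzero derivative at any given point. Hence

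$$|w_i^{(q)}|\le2\beta r^{p+1-q}\qquad(0\le q\le p+1), \tag{2.17}$$

and $w_i$ converges uniformly, together with $p$ derivatives, to a function $w$. The point $\tau_*:=\sum_j\xi_j$ lies in the middle half of every $I_i$, so $w(\tau_*)=\tau_*$. Also, $w=w_i$ outside $I_i$.

*The functions.* Take $F$ from Lemma 2.8 with $T=\lfloor r^{-(p+1)}\rfloor$, independently of the $\xi_i$. Define

$$F_r(u):=r^{p+1}F(u/r),\qquad G(u):=b\left(4\|\nabla F(u)\|^2\right),\qquad\psi(u,\tau):=\tau-G(u/r)\,w(\tau).$$

On the support of $G$, we have $\|\nabla F\|\le\frac12$. By the chain rule, the derivatives of $G$ up to order $p+1$ are therefore bounded in terms of $p$ alone. Leibniz's rule and (2.17) then bound the derivative of order $p+1$ of $G(u/r)w_i(\tau)$ in terms of $p$ alone. Letting $i\to\infty$ gives the Lipschitz bound for $\psi$. For $F_r$, the constant is $\ell_p$.

The function $G(u/r)w(\tau)$ is $\mathcal O(r^{p+1})$ and its gradient is $\mathcal O(r^p)$, so (2.16) holds for small $\bar r$. On $Z$, we have $G(u/r)=1$. Since $\psi$ is strictly increasing in $\tau$, every point of $Z$ has $\tau=\tau_*$.

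*The information available to the algorithm.* Consider a simulated run with points $(u_k,\tau_k)$, $k\ge1$. In this run, the first $T$ evaluations use $0$ in place of $w$, and evaluation $T+i$ uses $w_i$ in place of $w$.

The first $T$ points are then chosen using evaluations of $F$ only. With probability at least $7/8$,

$$\|\nabla F(u_k/r)\|>\tfrac12\qquad\text{for all }k\le T. \tag{2.18}$$

For $i\ge1$, the point of index $T+i$ depends only on $F$, the algorithm's random choices, and the $\xi_j$ with $j\le i-2$. Given these, $a_i$ is uniform on an interval of length $2r_{i-1}^{p+1}$. Thus $\tau_{T+i}\in I_i$ has probability at most $r_i/r_{i-1}^{p+1}=2^{-i-3}$. These probabilities sum to $1/8$. So with probability at least $3/4$, both (2.18) and

$$\tau_{T+i}\notin I_i\qquad\text{for all }i\ge1 \tag{2.19}$$

hold. In that event, $G(\cdot/r)$ vanishes near $u_1,\dots,u_T$, and $w=w_i$ near $\tau_{T+i}$. Every simulated evaluation is then correct, and the simulated run coincides with the true one.

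*The distances.* Choose $\kappa_p\ge4\ell_1$. By (2.18), the first $T$ points are at distance more than $r/(4\ell_1)\ge\delta$ from $Z$. By (2.19), the point of index $T+i$ is at distance more than $r_i/2$ from $Z$.

Let $e_i:=\log_2(1/r_i)$, so that $e_{i+1}=(p+1)e_i+i+4$. Induction gives $e_i+i+5\le(p+1)^i(e_0+5)$. Hence $r_i/2\ge\delta$ whenever

$$i\le\log_{p+1}\log_2(1/\delta)-\log_{p+1}(e_0+5).$$

For small $\bar r$, we have $T-\log_{p+1}(e_0+5)\ge\frac12r^{-(p+1)}$, which completes the proof. □

A single kink of $h$ is enough to embed this construction in (1.1).

THEOREM 2.10. *Let $h$ satisfy AH.1, be convex, and fail to be differentiable at some point. There are positive constants $\kappa_1$, $\kappa_2$, and $\epsilon_0$, depending only on $p$ and $h$, with the following property. For each $\epsilon\in(0,\epsilon_0]$, there are a dimension $n$ and a random pair $(f,c)$ satisfying AF.1 and AF.2, with $L_f$, $L_c$, and $\Phi_h(0)-\inf\Phi_h$ at most $\kappa_1$. For any algorithm and any $\delta\in(0,\kappa_2\epsilon^{1/p}]$, with probability at least $3/4$ no point of index at most*

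$$\kappa_2\,\epsilon^{-(p+1)/p}+\log_{p+1}\log_2(1/\delta)$$

*satisfies (1.2).*

*Proof.* Let $h$ be nondifferentiable at $\bar z$. Then some direction $d$, suitably scaled, satisfies $h'(\bar z;d)+h'(\bar z;-d)=2$. Put

$$\mu:=h'(\bar z;d)-1,\qquad\varphi(\theta):=h(\bar z+\theta d)-h(\bar z)-\mu\theta.$$

The function $\varphi$ is convex and Lipschitz, and its one-sided derivatives at zero are $-1$ and $1$. Thus $\varphi\ge0$, and its subgradients at nonzero points have modulus at least one.

Apply Lemma 2.9 with $r^p=8\epsilon$, and set $f=F_r-\mu\psi$ and $c=\bar z+\psi d$. Then

$$\Phi_h=h(\bar z)+F_r+\varphi(\psi),$$

and the bounds on the problem data follow from that lemma.

At an $\epsilon$-stationary point, (2.3) applied to this representation provides $y\in\partial\varphi(\psi)$ with

$$|y\,\partial_\tau\psi|\le\epsilon\qquad\text{and}\qquad\|\nabla F_r+y\nabla_u\psi\|\le\epsilon.$$

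By (2.16), $|y|\le2\epsilon<1$. Hence $\psi=0$ and $\|\nabla F_r\|\le2\epsilon=\frac14r^p$. Every $\epsilon$-stationary point therefore lies in $Z$, and Lemma 2.9 gives the result. □

On this class of problems and in this range of tolerances, the worst-case complexity of (1.2) is thus

$$\Theta\big(\epsilon^{-(p+1)/p}\big)+\log_{p+1}\log_2(1/\delta).$$

The distance $\delta$ cannot be dispensed with. Letting $\delta\to0$ in Theorem 2.10 shows that, with probability at least $3/4$, the algorithm never generates an $\epsilon$-stationary point. If instead $h$ is continuously differentiable, Algorithm 2.1 with tolerance $\epsilon/2$ generates one in finitely many steps, by continuity of $\nabla\Phi_h$.

## 3. An exact penalty method for problem (1.4).

The penalty function (1.5) has the form (1.1) with the convex function $h=\rho\operatorname{dist}(\cdot,\mathcal C)$ and $L_h=\rho$. Its model is

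$$l^\rho(x,s):=T_f(x,s)+\rho\operatorname{dist}(T_c(x,s),\mathcal C).$$

At $z\in\mathcal C$, the subgradients of $h$ are the vectors $y\in N_{\mathcal C}(z)$ with $\|y\|_*\le\rho$. At $z\notin\mathcal C$, they all satisfy $\|y\|_*=\rho$. By (2.3), a feasible $\epsilon$-stationary point of $\Phi(\cdot,\rho)$ therefore satisfies (1.6).

### 3.1. Steering within the iteration.

Running Algorithm 2.1 afresh for each value of $\rho$ would incur the doubly logarithmic term repeatedly. We instead adjust $\rho$ during the step calculation and leave the counter $j_k$ unchanged. The adjustment is a version of the steering rule of Byrd, Gould, Nocedal, and Waltz [4], applied to short steps only.

> **Algorithm 3.1: A single-loop exact penalty algorithm.**
>
> **Step 0: Initialization.** Initialize as in Algorithm 2.1. Choose $\rho_{\max}\ge1$, and set $\rho_{-1}=1$.
>
> **Step 1: Step calculation with steering.** Define $\Delta_k$, $\gamma_k$, and $\lambda_k$ as in Algorithm 2.1, and set $\rho=\rho_{k-1}$.
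>
> (a) Compute a global minimizer $s$ of (2.4) with $l=l^\rho$.
>
> (b) If $\|s\|\le\frac12\Delta_k$, $T_c(x_k,s)\notin\mathcal C$, and $\rho<\rho_{\max}$, replace $\rho$ by $\min\{2\rho,\rho_{\max}\}$ and return to (a).
>
> (c) Set $\rho_k=\rho$, $s_k=s$, and $t_k=\|s_k\|$.
>
> **Steps 2 and 3.** Proceed as in Algorithm 2.1, with $\Phi_h=\Phi(\cdot,\rho_k)$.

Steering uses no problem evaluations. The sequence $\{\rho_k\}$ is nondecreasing and takes finitely many values; let $\bar\rho$ be the last of them. In this section we define $\Lambda$, $R$, and terminal iterations using $L=L_f+\bar\rho L_c$. With this constant, (2.2) holds for every $\rho\le\bar\rho$.

LEMMA 3.1. *Let AF.1 and AF.2 hold. Then Lemmas 2.1, 2.2, 2.3, and 2.5 remain valid for Algorithm 3.1, and so does Lemma 2.4 with $\Phi_h=\Phi(\cdot,\bar\rho)$.*

*Proof.* Lemma 2.1 concerns a single iteration and is unaffected.

For Lemma 2.2, the only new case is that of a short iteration $k$ with $\rho_{k+1}>\rho_k$. Then $\rho_k<\rho_{\max}$, so Step 1 ensures $T_c(x_k,s_k)\in\mathcal C$. Thus $l^{\rho_{k+1}}(x_k,\cdot)\ge l^{\rho_k}(x_k,\cdot)$, with equality at $s_k$. It follows that $s_k$ also solves the $k$th subproblem for the parameter $\rho_{k+1}$. Hence (2.7) holds for $\Phi(\cdot,\rho_{k+1})$, as does (2.5) for iteration $k+1$. These give (2.6) as before.

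Lemmas 2.3 and 2.5 use only the first two lemmas and the parameter updates. Finally, the proof of Lemma 2.4 applies from any terminal iteration at which $\rho_k=\bar\rho$. □

THEOREM 3.2. *Let AF.1 and AF.2 hold, and let $f\ge f_{\rm low}$ on $\mathbb R^n$. Then the iterates of Algorithm 3.1 converge to a point $x_*$. For every $\delta\in(0,\frac12]$, we have $\|x_k-x_*\|\le\delta$ whenever*

$$k\ge\kappa_{ep}\left(\bar\rho/\epsilon\right)^{(p+1)/p}+\log_{p+1}\log_2(1/\delta), \tag{3.1}$$

*where $\kappa_{ep}$ is given by (2.14) with $L_f+L_c$ in place of $L$ and with $\Gamma=f(x_0)-f_{\rm low}+v(x_0)$. Moreover, either*

(i) *$x_*$ satisfies (1.6) with $\|y_*\|_*\le\bar\rho$; or*

(ii) *$v(x_*)>0$, $\bar\rho=\rho_{\max}$, and $|\nabla v|(x_*)\le(\|g(x_*)\|_*+\epsilon)/\rho_{\max}$.*

*Proof.* We use the standard rescaled merit values

$$\phi_k:=\frac{f(x_k)-f_{\rm low}}{\rho_k}+v(x_k)\ge0.$$

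Increasing the penalty parameter cannot increase this expression. So $\{\phi_k\}$ is nonincreasing, and an accepted step reduces it by at least $\epsilon t_k/(4\bar\rho)$. Since $\phi_0\le\Gamma$, Lemma 2.5 applies with $S=4\Gamma\bar\rho/\epsilon$. Also, $L\le\bar\rho(L_f+L_c)$. The calculation in the proof of Theorem 2.6, with $\epsilon/\bar\rho$ in place of $\epsilon$, gives convergence and (3.1).

By Lemma 3.1, $x_*$ is $\epsilon$-stationary for $\Phi(\cdot,\bar\rho)$. If $v(x_*)=0$, this gives (i).

Suppose that $v(x_*)>0$. If $\bar\rho<\rho_{\max}$, every terminal iteration would satisfy $T_c(x_k,s_k)\in\mathcal C$. This would imply $v(x_{k+1})\le L_ct_k^{p+1}\to0$, a contradiction. Thus $\bar\rho=\rho_{\max}$. The identity $\bar\rho v=\Phi(\cdot,\bar\rho)-f$ now bounds the slope of $v$ as stated in (ii). □

A bound on $g$ lets us remove $\bar\rho$ from the estimate.

COROLLARY 3.3. *In addition to the conditions of Theorem 3.2, let $\|g\|_*\le M$ on $\mathbb R^n$, and let $\sigma\in(0,1]$.*

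(i) *If $\rho_{\max}=(M+1)/\sigma$, then $x_*$ satisfies (1.6) or (1.7).*

(ii) *If $p=1$, $\|J(x_k)^Ty\|_*\ge\sigma\|y\|_*$ for all $k$ and $y$, and $\rho_{\max}$ is any number exceeding $2(M+1)/\sigma$, then $x_*$ satisfies (1.6).*

*In both cases, coming within $\delta\in(0,\frac12]$ of $x_*$ takes at most*

$$\mathcal O\big((\sigma\epsilon)^{-(p+1)/p}\big)+\log_{p+1}\log_2(1/\delta) \tag{3.2}$$

*problem evaluations.*

*Proof.* Part (i) follows directly from Theorem 3.2.

In part (ii), $\rho$ is increased only when the subproblem has an interior minimizer $s$ with $c(x_k)+J(x_k)s\notin\mathcal C$. As in Corollary 2.7, there is then $y$ with $\|y\|_*=\rho$ and $\|g(x_k)+J(x_k)^Ty\|_*\le\epsilon$. This forces $\sigma\rho\le M+1$. Hence $\bar\rho\le2(M+1)/\sigma<\rho_{\max}$, which excludes case (ii) of Theorem 3.2.

In both parts, (3.2) follows from (3.1). □

For $p=1$ and $\sigma=\epsilon$, the bound without a constraint qualification is $\mathcal O(\epsilon^{-4})+\log_2\log_2(1/\delta)$. The exponent four already appears in [12]. What is new is that, for the additional term alone, the iterate is within $\delta$ of a point satisfying (1.6) or (1.7) exactly.

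### 3.2. Sharpness of the bound.

We return to Euclidean norms and to the algorithms of section 2.2.

THEOREM 3.4. *There are positive constants $\kappa_1$, $\kappa_2$, and $\epsilon_0$, depending only on $p$, with the following property. For each $\epsilon\in(0,\epsilon_0]$ and $\sigma\in(0,\frac14]$, there are a dimension $n$ and a random problem (1.4) with two equality constraints. This problem satisfies AF.1, AF.2, $f\ge0$, and $\|g\|\le1$, with $L_f$, $L_c$, $f(0)$, and $v(0)$ at most $\kappa_1$. For any algorithm and any $\delta\in(0,\kappa_2(\sigma\epsilon)^{1/p}]$, with probability at least $3/4$ no point of index at most*

$$\kappa_2(\sigma\epsilon)^{-(p+1)/p}+\log_{p+1}\log_2(1/\delta)$$

*is within $\delta$ of a point satisfying (1.6) or (1.7).*

*Proof.* Take $\epsilon_0\le\frac14$ small enough to apply Lemma 2.9 with $r^p=64\sigma\epsilon$. For $x=(u,\tau,\zeta)$, set

$$f(x)=\log(1+e^\zeta),\qquad c(x)=\big(F_r(u)-2\sigma\zeta,\ \psi(u,\tau)\big),\qquad\mathcal C=\{0\}.$$

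The bounds on the problem data follow from that lemma. We have

$$J(x)^Ty=\big(y_1\nabla F_r+y_2\nabla_u\psi,\ \ y_2\,\partial_\tau\psi,\ \ -2\sigma y_1\big),$$

so $\|J(x)^Ty\|\ge2\sigma\|y\|$. The slope of $v$ is therefore at least $2\sigma$ at every infeasible point, and (1.7) never holds.

At a point satisfying (1.6) with multiplier $y$, we have $\psi=0$ and $\zeta=F_r(u)/(2\sigma)\ge0$. In particular, $\partial_\zeta f\ge\frac12$. The last component of the KKT residual gives $y_1\ge1/(8\sigma)$, and the middle one gives $|y_2|\le2\epsilon$. The first then yields

$$\|\nabla F_r(u)\|\le\frac{2\epsilon}{y_1}\le16\sigma\epsilon=\tfrac14r^p.$$

Thus $(u,\tau)\in Z$, and Lemma 2.9 completes the proof. □

## 4. Discussion and conclusions.

When the goal is to locate a point of small slope, nonsmoothness does affect the worst-case evaluation complexity of composite minimization. For nondifferentiable convex Lipschitz $h$, in the range covered by Theorem 2.10, it adds $\log_{p+1}\log_2(1/\delta)$ evaluations to the order known for smooth problems. This is also the cost of solving one well-conditioned scalar equation, however degenerate the composite problem may be. The same additive term suffices for the exact penalty method to approach exact feasibility and complementarity, unless its limit is an infeasible approximate stationary point of the violation.

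The fast convergence is to an $\epsilon$-stationary point that depends on $\epsilon$. We claim no rate of convergence to a stationary point: the gap between $\lambda_k$ and $\epsilon$ is what replaces regularity in Lemma 2.2. Apart from Corollary 2.7, section 2.1 uses only continuity and the model error (2.2). It therefore applies to any continuous Taylor-like model, in the sense of [8], with that error bound.

We have counted problem evaluations only and have assumed exact solutions of (2.4). For $p>1$ or nonconvex $h$, these solutions may be expensive to compute. Section 3 also shares with [6] the restrictive assumption that $f$ is bounded below on all of $\mathbb R^n$. Finally, Theorem 3.4 uses an unscaled KKT residual and an infeasible starting point. It does not rule out smaller powers of $1/\epsilon$ and $1/\sigma$ for scaled tests or feasible starts.

## REFERENCES

[1] H. Attouch and A. Soubeyran, *Local search proximal algorithms as decision dynamics with costs to move*, Set-Valued Var. Anal., 19 (2011), pp. 157–177.

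[2] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models*, SIAM J. Optim., 26 (2016), pp. 951–967.

[3] J. V. Burke and M. C. Ferris, *A Gauss–Newton method for convex composite optimization*, Math. Program., 71 (1995), pp. 179–194.

[4] R. H. Byrd, N. I. M. Gould, J. Nocedal, and R. A. Waltz, *On the convergence of successive linear-quadratic programming algorithms*, SIAM J. Optim., 16 (2005), pp. 471–489.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points* I, Math. Program., 184 (2020), pp. 71–120; arXiv:1710.11606.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim., 21 (2011), pp. 1721–1739.

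[7] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, Philadelphia, 2022.

[8] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Nonsmooth optimization using Taylor-like models: Error bounds, convergence, and termination criteria*, Math. Program., 185 (2021), pp. 357–383.

[9] D. Drusvyatskiy and A. S. Lewis, *Error bounds, quadratic growth, and linear convergence of proximal methods*, Math. Oper. Res., 43 (2018), pp. 919–948.

[10] D. Drusvyatskiy and C. Paquette, *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program., 178 (2019), pp. 503–558.

[11] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[12] F. Facchinei, V. Kungurtsev, L. Lampariello, and G. Scutari, *Ghost penalties in nonconvex constrained optimization: Diminishing stepsizes and iteration complexity*, Math. Oper. Res., 46 (2021), pp. 595–627.

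[13] F. Goyens and G. N. Grapiglia, *Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints*, preprint, arXiv:2601.02134.

[14] J. Moser, *A new technique for the construction of solutions of nonlinear differential equations*, Proc. Natl. Acad. Sci. USA, 47 (1961), pp. 1824–1831.

[15] Y. Nesterov, *Modified Gauss–Newton scheme with worst case guarantees for global performance*, Optim. Methods Softw., 22 (2007), pp. 469–483.

[16] E. Novak, K. Ritter, and H. Woźniakowski, *Average-case optimality of a hybrid secant-bisection method*, Math. Comp., 64 (1995), pp. 1517–1539.

[17] L. Tian, K. Zhou, and A. M.-C. So, *On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions*, in Proceedings of the 39th International Conference on Machine Learning, 2022; arXiv:2112.09002.

[18] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method*, Comput. Suppl., 15 (2001), pp. 239–249.

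[19] H. Zhang, N. Marumo, T. K. Pong, and A. Takeda, *Complexity and convergence analysis of a single-loop SDCAM for Lipschitz composite optimization and beyond*, preprint, arXiv:2512.24059.
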